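# Leveraging Least Squares to Obtain a Short Proof of the GPnn Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process nearest neighbour (GPnn) regression predicts from the $m$ training points closest to a test point. Allison, Stephenson, F and Pyzer-Knapp found the large-sample limits of its mean squared error, calibration and negative log likelihood under misspecification. Up to $O(m^{-2})$, these limits depend on the assumed model only through its noise variance. We give a short, self-contained proof of their theorem. A single triangle inequality controls the error of all linear predictors at once. Applied to the assumed model, it yields the limiting weights and predictive variance together. Applied to the true model, it yields the limiting error. The proof uses no limits of matrices, no inversion formula and no series expansion, and it gives the limits exactly for every $m$.

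## 1 Introduction

We begin by recalling the form of a Gaussian process (GP) prediction [8]. A practitioner chooses a covariance function $\hat c$ on $\mathbb R^d$ with $\hat c(x,x)=1$, and positive hyperparameters $\hat\theta=(\hat l,\hat\sigma_\xi^2,\hat\sigma_f^2)$: a length-scale, a noise variance and a kernel scale. Given $n$ training pairs $(x_i,y_i)$, the predictive mean at a test point $x^*$ is a weighted sum of the $y_i$. Solving directly for the weights costs $O(n^3)$.

GPnn avoids this cost by retaining only $m$ neighbours of $x^*$. The main theorem of Allison et al. [1] explains why it tolerates a poor choice of $\hat c$ and $\hat\theta$ when $n$ is large. Our purpose is to prove that theorem by a more elementary route.

## 2 Background and Paper Outline

The proof in [1] works with the matrix formula for the weights. It passes to the limit in the true and assumed Gram matrices, inverts the limits, and expands the resulting matrix products in powers of $1/m$. Robustness appears at the end, when the terms involving $\hat\theta$ cancel.

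We use instead the fact that the weights solve a least-squares problem whose minimum value is the predictive variance. As the neighbours approach $x^*$, this problem approaches that of predicting from $m$ repeated measurements at $x^*$. The latter is solved by completing a square.

**Key contributions:** a three-step proof of the theorem of [1], covering all its forms of misspecification simultaneously (A.2); and, from the same steps, closed forms for the limits with explicit constants in the $O(m^{-2})$ terms (Section 5). Sections 3 and 4 fix notation, and Section 6 compares the argument with earlier work.

## 3 Performance Measures

Let $\mu_N^*$ and $\sigma_N^{*2}$ be the predictive mean and variance of the test response $y^*$. Throughout, $\mathbb E$ averages over the responses with all inputs held fixed. Since $\sigma_N^{*2}$ depends only on the inputs, the expected squared error, calibration and negative log likelihood are

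$$
f_n^{\mathrm{MSE}}=\mathbb E(y^*-\mu_N^*)^2,\qquad
f_n^{\mathrm{CAL}}=\frac{f_n^{\mathrm{MSE}}}{\sigma_N^{*2}},\qquad
f_n^{\mathrm{NLL}}=\tfrac12\left\{\log\sigma_N^{*2}+f_n^{\mathrm{CAL}}+\log2\pi\right\}.
\tag{1}
$$

It therefore suffices to find the limits of $\sigma_N^{*2}$ and $f_n^{\mathrm{MSE}}$.

## 4 Prediction Method and Misspecification

### 4.1 GP Nearest Neighbour Prediction

For $n\ge m$, write $x_{(i,n)}$, or simply $x_{(i)}$, for the $i$th nearest neighbour of $x^*$ among $x_1,\dots,x_n$, with ties broken by index. Let $y_N\in\mathbb R^m$ hold the responses of the first $m$ neighbours, and put

$$
[\hat K_N]_{ij}=\hat\sigma_f^2\,\hat c(x_{(i)}/\hat l,\,x_{(j)}/\hat l)+\hat\sigma_\xi^2\,1_{\{i=j\}},\qquad
[\hat k_N^*]_i=\hat\sigma_f^2\,\hat c(x_{(i)}/\hat l,\,x^*/\hat l).
$$

The matrix $\hat K_N$ is positive definite. The GPnn weights $w_n$, mean and variance are defined by

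$$
\hat K_Nw_n=\hat k_N^*,\qquad
\mu_N^*=w_n^Ty_N,\qquad
\sigma_N^{*2}=\hat\sigma_f^2+\hat\sigma_\xi^2-w_n^T\hat k_N^*.
\tag{2}
$$

### 4.2 Sources of Misspecification

Symbols without hats refer to the process that generates the data. Its normalised covariance function $c$ may differ from $\hat c$, and each of its parameters $\theta=(l,\sigma_\xi^2,\sigma_f^2)$ may differ from the assumed value. Both the field and the noise may be non-Gaussian. The true and assumed models induce the distances

$$
\rho(x,x')=\sigma_f\sqrt{1-c(x/l,x'/l)},\qquad
\hat\rho(x,x')=\hat\sigma_f\sqrt{1-\hat c(x/\hat l,x'/\hat l)}.
$$

As in the proofs of [1], neighbours are ranked by $\rho$. Remark 1 covers other rankings.

## 5 GPnn Limits and Robustness

**Assumptions:** We work under the hypotheses of [1].

- **(A1)** The training inputs are i.i.d. with law $P_x$, and $x^*$ lies in its support: every $\rho$-ball of positive radius about $x^*$ has positive probability.
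- **(A2)** The kernels $c,\hat c$ are stationary, and $\rho,\hat\rho$ are *weakly faithful* metrics: almost surely, $\rho(x_{(m,n)},x^*)\to0$ if and only if $\hat\rho(x_{(m,n)},x^*)\to0$. (This condition is given in words in [1] and as a formula in [2, Definition 2].)
- **(A3)** The responses are $y_i=f(x_i)+\xi_i$ and $y^*=f(x^*)+\xi^*$. Here $f$ is a zero-mean random field with covariance $\sigma_f^2c(\cdot/l,\cdot/l)$, and the noise variables are i.i.d. with mean zero and variance $\sigma_\xi^2$. The field, the noise and the inputs are independent.

**Result:** Define

$$
\lambda=\frac{\hat\sigma_\xi^2}{\hat\sigma_f^2},\qquad
t=\frac1{m+\lambda},\qquad
\beta=\lambda(\lambda\sigma_f^2-\sigma_\xi^2).
$$

**Theorem 1 (GPnn limits).** *Fix $m\ge1$ and $\hat\theta$, and assume (A1)–(A3). For almost every sequence of training inputs, as $n\to\infty$,*

$$
\sigma_N^{*2}\to\hat\sigma_\xi^2(1+t),\qquad
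f_n^{\mathrm{MSE}}\to\sigma_\xi^2(1+t)+\beta t^2.
\tag{3}
$$

*Consequently all three measures in (1) converge, and their limits satisfy*

*(i)* $\ f_\infty^{\mathrm{MSE}}=\sigma_\xi^2(1+m^{-1})\pm O(m^{-2})$;

*(ii)* $\ f_\infty^{\mathrm{CAL}}=\sigma_\xi^2/\hat\sigma_\xi^2\pm O(m^{-2})$;

*(iii)* $\ f_\infty^{\mathrm{NLL}}=\frac12\left\{\log\big(\hat\sigma_\xi^2(1+m^{-1})\big)+\sigma_\xi^2/\hat\sigma_\xi^2+\log2\pi\right\}\pm O(m^{-2})$.

Statements (i)–(iii) are Theorem 1 of [1]. They hold at each test point allowed by the assumptions. By Fubini's theorem they therefore also hold almost everywhere jointly in the training inputs and an independently drawn such point.

*Proof sketch.* Moving all the neighbours to $x^*$ changes the root mean squared error of a linear predictor by at most a vanishing multiple of the length of its weight vector. After this move, the optimal weights under the assumed model all equal $t$. Comparing them with $w_n$, which is optimal before the move, gives the limits of $w_n$ and $\sigma_N^{*2}$. We then evaluate the limiting weights under the true model. The full proof is in Appendix A.

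**Interpretation:** In the limit, GPnn averages its $m$ responses together with $\lambda$ fictitious observations equal to zero, supplied by the prior. The factor $1+t$ is common to both limits in (3), which explains why (ii) has no term of order $1/m$. The correction $\beta t^2$ vanishes exactly when the assumed ratio of noise to signal is correct. In particular, a matched model has $f_\infty^{\mathrm{MSE}}=\sigma_\xi^2(1+t)$ and $f_\infty^{\mathrm{CAL}}=1$.

**Remark 1.** The argument of A.2 applies to any rule that selects $m$ training points from the inputs alone, provided these points approach $x^*$ in both $\rho$ and $\hat\rho$. This includes Euclidean neighbours whenever $c,\hat c$ are continuous and $x^*$ is in the Euclidean support of $P_x$: use Euclidean balls in the first paragraph of the proof of Lemma 2. Ranking by $\hat\rho$ is covered by exchanging the two metrics in (A1), (A2) and that lemma.

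**Remark 2.** In [3] the predictive mean is multiplied by $\Gamma=1/(mt)$. Our proof shows that every entry of $\Gamma w_n$ tends to $1/m$. By (4) and (5) below, the MSE of this variant tends to exactly $\sigma_\xi^2(1+m^{-1})$. This is the fixed-$m$ limit found in [3], obtained here under (A1)–(A3).

## 6 Discussion

**Related work:** The theorem is due to Allison et al. [1]. The number $t$ occurs in their calculation as $\hat\gamma$, and (3) could be extracted from that calculation by stopping before the expansions. Our contribution is the argument. Both proofs start from convergence of the neighbours and finish with (1). In between they differ as follows.

| Proof in [1] | Present proof |
|---|---|
| Distances between all pairs of neighbours, and limits of two Gram matrices | The bound (5), which involves only distances to $x^*$ |
| Sherman–Morrison formula and continuity of matrix inversion | Completing the square, and the comparison (8) |
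| Four-term expansion of the MSE, including $\hat k_N^{*T}\hat K_N^{-1}K_N\hat K_N^{-1}\hat k_N^*$ with $K_N$ the true Gram matrix | Substitution of equal weights into (4) |
| Series in $1/m$ for the separate terms, followed by cancellation | The inequality $0\le m^{-1}-t\le\lambda m^{-2}$ |

Two later papers extend the theory. Stephenson, Allison and Pyzer-Knapp [2] obtain convergence rates under further hypotheses, treating misspecification by Neumann expansion of the inverse Gram matrix. Their Lemma 8 optimises a linear predictor for repeated observations at the test point, as a benchmark for the MSE, and is the closest precursor we know to our use of (4). Allison, Maciazek and Stephenson [3] prove pointwise limits, consistency, rates and uniformity over compact parameter sets for the rescaled predictor of Remark 2. They allow non-zero means and heteroscedastic noise. For random-field data they assume a Gaussian field and kernel metrics that agree up to constant factors. Their detailed proofs are in a separate online appendix that we have not examined, so the step-by-step comparison above is with [1] only.

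Our ingredients are classical. The GP mean is the best linear predictor under the assumed model [9, Chapter 1]. Bounding its error by that of a simpler trial predictor is a standard device in kriging; see for example the proof of Proposition 2 in [4]. Passing from nearby objectives to nearby minimisers is the usual consistency argument for M-estimators [10, Section 5.2]. Convergence of nearest neighbours goes back to Cover and Hart [6] (see also [7, Lemma 6.1]), and the factor $1+1/m$ for the plain neighbour average to Cover [5].

**Limitations and Future Research:** Like the theorem it proves, the argument concerns fixed $m$ and fixed $\hat\theta$. It does not replace the rate results of [2, 3]. It would be interesting to know whether a least-squares comparison can shorten those proofs as well.

## Appendix A: Proof of the GPnn Limits

### A.1 Preliminary result

**Lemma 2 (Neighbour convergence).** *Under (A1) and (A2), almost surely $\rho(x_{(i,n)},x^*)\to0$ and $\hat\rho(x_{(i,n)},x^*)\to0$ for every $i\le m$.*

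*Proof.* By (A1) and the strong law of large numbers, almost surely each $\rho$-ball of radius $1,\frac12,\frac13,\dots$ about $x^*$ receives infinitely many training points. This gives the first limit. Assumption (A2) then gives the second for $i=m$.

By the first limit, any neighbour not located at $x^*$ eventually has rank greater than $m$. Its rank rises by at most one with each new sample, so it is the $m$th neighbour at some point on the way. Hence $\hat\rho(x_{(i,n)},x^*)\le\sup_{n'\ge n}\hat\rho(x_{(m,n')},x^*)\to0$ for all $i\le m$. ∎

### A.2 Limit proof

*Proof of Theorem 1.* Fix a sequence of inputs for which the conclusions of Lemma 2 hold. Write $\|Z\|=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$, $|a|$ for the Euclidean length of $a\in\mathbb R^m$, and $\mathbf 1$ for the vector of ones.

**Step 1: the error of an arbitrary linear predictor.** For $a\in\mathbb R^m$ let $r_n(a)=\|y^*-a^Ty_N\|$. With $\xi_{(i)}$ the noise in the $i$th neighbour's response,

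$$
y^*-a^Ty_N=\Big[\xi^*-\sum_ia_i\xi_{(i)}+(1-\mathbf 1^Ta)f(x^*)\Big]+\sum_ia_i\big(f(x^*)-f(x_{(i)})\big).
$$

The terms in the square bracket are orthogonal, so its norm $r(a)$ is given by

$$
r(a)^2=\sigma_\xi^2(1+|a|^2)+\sigma_f^2(1-\mathbf 1^Ta)^2.
\tag{4}
$$

Also $\|f(x^*)-f(x_{(i)})\|^2=2\rho(x_{(i)},x^*)^2$. The triangle and Cauchy–Schwarz inequalities therefore give, for every $a$,

$$
|r_n(a)-r(a)|\le\delta_n|a|,\qquad\text{where }\ \delta_n=\Big(2\sum_{i=1}^m\rho(x_{(i)},x^*)^2\Big)^{1/2}\to0.
\tag{5}
$$

The same calculation applies to responses drawn from the assumed GP model at the same inputs. Thus (4) and (5) also hold with hats on $r_n,r,\delta_n,\rho,\sigma_\xi$ and $\sigma_f$.

**Step 2: the assumed model.** We complete the square in $\hat r_n^2$ and in $\hat r^2$. By (2),

$$
\hat r_n(a)^2=\hat\sigma_f^2+\hat\sigma_\xi^2-2a^T\hat k_N^*+a^T\hat K_Na=\sigma_N^{*2}+(a-w_n)^T\hat K_N(a-w_n).
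\tag{6}
$$

Put $u=t\mathbf 1$. Since $1-mt=\lambda t$ and $\lambda\hat\sigma_f^2=\hat\sigma_\xi^2$, the hatted form of (4) gives, for every $h\in\mathbb R^m$,

$$
\hat r(u+h)^2=\hat\sigma_\xi^2(1+t)+\hat\sigma_\xi^2|h|^2+\hat\sigma_f^2(\mathbf 1^Th)^2.
\tag{7}
$$

So $w_n$ minimises $\hat r_n$, with value $\sigma_N^*$, and $u$ minimises $\hat r$.

Because $\hat\sigma_\xi|a|\le\hat r(a)$, the hatted form of (5) implies $|\hat r_n-\hat r|\le\eta_n\hat r$ on all of $\mathbb R^m$, where $\eta_n=\hat\delta_n/\hat\sigma_\xi\to0$. Once $\eta_n<1$, we have

$$
(1-\eta_n)\,\hat r(u)\le(1-\eta_n)\,\hat r(w_n)\le\hat r_n(w_n)\le\hat r_n(u)\le(1+\eta_n)\,\hat r(u).
\tag{8}
$$

Hence both $\sigma_N^*=\hat r_n(w_n)$ and $\hat r(w_n)$ tend to $\hat r(u)$. By (7), the first convergence says that $\sigma_N^{*2}\to\hat\sigma_\xi^2(1+t)$, and the second that $w_n\to u$.

**Step 3: the true model.** By (5) and the continuity of $r$,

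$$
f_n^{\mathrm{MSE}}=r_n(w_n)^2\to r(u)^2=\sigma_\xi^2(1+mt^2)+\sigma_f^2\lambda^2t^2=\sigma_\xi^2(1+t)+\beta t^2,
$$

where the last equality uses $mt^2=t-\lambda t^2$. This proves (3). Substituting into (1),

$$
f_\infty^{\mathrm{CAL}}=\frac{\sigma_\xi^2}{\hat\sigma_\xi^2}+\frac{\beta t^2}{\hat\sigma_\xi^2(1+t)},\qquad
f_\infty^{\mathrm{NLL}}=\tfrac12\left\{\log\big(\hat\sigma_\xi^2(1+t)\big)+f_\infty^{\mathrm{CAL}}+\log2\pi\right\}.
$$

Finally, $0\le m^{-1}-t\le\lambda m^{-2}$, and the logarithm is 1-Lipschitz on $[1,\infty)$. The remainders in (i), (ii) and (iii) are therefore bounded in absolute value by

$$
\frac{\lambda\sigma_\xi^2+|\beta|}{m^2},\qquad
\frac{|\beta|}{\hat\sigma_\xi^2\,m^2},\qquad
\frac{\lambda+|\beta|/\hat\sigma_\xi^2}{2m^2},
$$

respectively. Neither $\lambda$ nor $\beta$ depends on $m$, so the proof is complete. ∎
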